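# BEST-OF-THREE-WORLDS DUELING BANDITS NEED CORRELATED DUELISTS: TIGHT RATES FOR INDEPENDENT SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preference-learning algorithms commonly compute a policy from past data and draw the items to be compared independently. We show that under the Borda objective this design cannot be best-of-both-worlds. Any such algorithm with sublinear regret against adaptive adversaries has regret $\Omega(\sqrt T)$ on fixed stochastic instances. We then determine what the design can achieve. One follow-the-regularized-leader (FTRL) algorithm has regret $O(K^{1/3}T^{2/3})$ in the adversarial regime, $O(\sqrt{T\sum_i1/\Delta_i})$ in the stochastic regime, and an additional $O((KC^2/\Delta_{\min}^2)^{1/3})$ under corruption $C$. All three bounds are tight up to constants. This is the first level of a hierarchy: for a scoring rule of polynomial degree $d$, the adversarial and stochastic exponents are exactly $(d+1)/(d+2)$ and $d/(d+1)$. Finally, for unrestricted algorithms, we prove that combining robustness with logarithmic regret takes $\Theta(\log^2T)$ nats of mutual information between the duelists.

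## 1 INTRODUCTION

In dueling bandits, a learner picks two arms and learns only which one won (Yue et al., 2012). A standard way to pick the pair is to compute sampling distributions from the history and draw the two arms independently. Dueling-EXP3 (Saha et al., 2021) and Versatile-DB (Saha & Gaillard, 2022) work this way. So does the usual model of preference data for language models, in which two responses are sampled from one policy (Rafailov et al., 2023).

Anonymous (under review) asks for one Borda algorithm that is optimal in the adversarial, stochastic and corrupted regimes. That paper proposes FTRL with two i.i.d. draws and states a stochastic bound of $O(K\log^2T/\Delta_{\min}^2)$. The bound does not hold for that algorithm, whose forced exploration alone has polynomial cost (Appendix B.2). One might hope to repair it with another regularizer or learning rate. We show that, against adversaries who see the history, the obstacle is independent sampling itself.

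We allow $m\ge2$ arms per round and any increasing polynomial scoring rule. The Borda rule has degree $d=1$, and the probability of beating $d$ random opponents at once has degree $d$. There are three results.

1. **Achievable rates (Theorem 1).** An anytime algorithm with i.i.d. draws attains the rates in Table 1, without logarithmic factors.
2. **Matching lower bounds (Theorem 2).** No algorithm with independent draws does better, even with a different policy for each draw. Among these scoring rules, only Borda keeps the adversarial rate $T^{2/3}$.
3. **The correlation needed (Theorem 3).** A robust Borda algorithm whose duelists share $I_T$ nats in total has stochastic regret at least of order $\sqrt T\,e^{-O(\sqrt{I_T})}$.

**Table 1.** Here $H=\sum_{i\ne i^*}1/\Delta_i$ and $C\le\Delta_{\min}T$. The first row shows only the dependence on $T$ and $C$. Tightness is in the sense of Theorem 2.

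| Result | Draws | Adversarial | Stochastic | Added by corruption |
|---|---|---|---|---|
| Tsuchiya & Ito (2024), via Appendix B.1 | correlated | $O(T^{2/3})$ | $O(\log T)$ | $\tilde O(C^{2/3})$ |
| Dueling-EXP3, Borda | independent | $\tilde O(K^{1/3}T^{2/3})$ | — | — |
| **This paper, Borda** | independent | $\Theta(K^{1/3}T^{2/3})$ | $\Theta(\sqrt{HT})$ | $\Theta((KC^2/\Delta_{\min}^2)^{1/3})$ |
| **This paper, degree $d$** | independent | $\Theta((KT^{d+1})^{\frac1{d+2}})$ | $\Theta((HT^d)^{\frac1{d+1}})$ | $\Theta((K(C/\Delta_{\min})^{d+1})^{\frac1{d+2}})$ |

## 2 RELATED WORK

For Borda regret, Saha et al. (2021) proved the minimax rate $\tilde\Theta(K^{1/3}T^{2/3})$. Our estimator extends theirs, and our hard instances use their split into good and bad arms. For Condorcet regret, two independently sampling learners are best-of-both-worlds (Saha & Gaillard, 2022), so Theorem 2 separates the two objectives. Akash et al. (2026) report polylogarithmic stochastic Borda regret together with a $T^{2/3}$ bound against oblivious adversaries. Their monitoring step uses one coin to make both arms explore, so their draws are correlated. The positional rules computable from rankings of $m$ items are exactly those of degree below $m$ (Bentert & Skowron, 2020; Halpern et al., 2024). Lemma 4 adapts the parity idea of Halpern et al. to blocks of arms.

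The best-of-both-worlds question is due to Bubeck & Slivkins (2012). We use Tsallis entropy and the self-bounding argument as in Zimmert & Seldin (2021). For $T^{2/3}$ problems with unrestricted sampling, polylogarithmic or logarithmic regret is known (Ito et al., 2022; Dann et al., 2023; Tsuchiya & Ito, 2024). Our regularizer builds in the balance of stability, penalty and exploration that Tsuchiya & Ito obtain through a learning rate. Bubeck et al. (2020) use an adversary that reads the marginals of independent players to force linear regret in a collision model. The geometric windows in Theorem 3 follow Auer & Chiang (2016).

## 3 PROBLEM SETTING

A *tournament* $Q$ on $[K]$, $K\ge2$, has $Q(i,j)=1-Q(j,i)\in\{0,1\}$ for $i\ne j$, and $Q(i,i)=1/2$. A *ranking* is a transitive tournament.

In round $t$, the environment chooses a law $\nu_t$ on tournaments and the learner chooses a law $\Pi_t$ on $[K]^m$. Both may depend on the history of past tuples and feedback. Then $Q_t\sim\nu_t$ and $x_t=(x_{t,0},\dots,x_{t,m-1})\sim\Pi_t$ are drawn independently. The learner sees $Q_t$ restricted to the arms in $x_t$.

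Every randomized algorithm has this form, with $\Pi_t$ the law of $x_t$ given the history. An algorithm is **independent** if every $\Pi_t$ is a product measure. We write $\bar\pi_t$ for the average of the $m$ marginals of $\Pi_t$, and $\mathbf E_t$ for expectation given the history before round $t$.

Fix a polynomial $G(u)=\sum_{k=0}^da_ku^k$ that is increasing on $[0,1]$ and has degree $d$, where $1\le d\le m-1$. Scores and regret are
$$w_\nu(i)=\mathbf E_{Q\sim\nu}\,G\Big(\frac1K\sum_jQ(i,j)\Big),\qquad R_T=\max_i\mathbf E\sum_{t=1}^T\Big(w_t(i)-\frac1m\sum_{k=0}^{m-1}w_t(x_{t,k})\Big),$$
where $w_t=w_{\nu_t}$. For $m=2$ and $G(u)=u$, this is the usual dueling problem with shifted Borda scores and arbitrary preference matrices $M_t=\mathbf E_tQ_t$.

Let $F(o_1,\dots,o_d)=\sum_ka_ko_1\cdots o_k$. For i.i.d. uniform arms $y_1,\dots,y_d$,
$$w_\nu(i)=\mathbf E\,F\big(Q(i,y_1),\dots,Q(i,y_d)\big).\tag{1}$$
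An increasing affine change of $G$ only rescales regret, so we assume $0\le F\le1$ on $[0,1]^d$.

### 3.1 Preference Regimes

**Adversarial.** The environment is unrestricted. We write $\bar R_T$ for the supremum of $R_T$ over all environments.

**Corrupted with level $C$.** There is a fixed $w\in[0,1]^K$ with a unique maximizer $i^*$ such that $C_t=\|w_t-w\|_\infty$ satisfies $\sum_tC_t\le C$ almost surely. Put $\Delta_i=w(i^*)-w(i)$, $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$ and $H=\sum_{i\ne i^*}1/\Delta_i$.

**Stochastic.** This is the case $C=0$. When $\nu_t=\nu$ for all $t$, we write $R_T(\nu)$ and $\mathbf E_\nu$.

The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $G$ and $m$. In the upper bounds they depend only on $d$.

## 4 ALGORITHM

The regularizer is a power of the Tsallis entropy. Define
$$h(p)=\sum_i\sqrt{p(i)}-1,\qquad r=\frac2{d+2},\qquad n_t=t+\big(32(d+2)\big)^{d+2}K,$$
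$$\alpha_t=n_t^{(d+1)/(d+2)},\qquad\phi_t(p)=-\alpha_th(p)^r.$$

**Algorithm 1.** Set $\hat L_0=0$. In each round $t$:

1. Let $p_t$ minimize $\langle\hat L_{t-1},p\rangle+\phi_t(p)$ over the simplex, and put $h_t=h(p_t)$.
2. Set $g_t=(h_t^2/n_t)^{1/(d+2)}$ and $\gamma_t=\max\{g_t,n_t^{-1/(d+1)}\}$.
3. Draw all $m$ arms i.i.d. from $\pi_t=(1-\gamma_t)p_t+\gamma_t/K$.
4. Set $\hat L_t=\hat L_{t-1}+\hat\ell_t$, where
$$\hat\ell_t(i)=\frac{\mathbf 1\{x_{t,0}=i\}}{\pi_t(i)}\cdot\frac{1-F\big(Q_t(i,x_{t,1}),\dots,Q_t(i,x_{t,d})\big)}{\prod_{k=1}^dK\pi_t(x_{t,k})}.$$

The function $\phi_t$ is strictly convex, and its slope from any boundary point toward the uniform distribution is $-\infty$. Hence $p_t$ is unique and has positive coordinates.

Since $h_t^2\le K$, we have $g_t\le r/64$ and $\gamma_t\le1/2$. At most one coordinate of $\hat\ell_t$ is nonzero. By (1),
$$\mathbf E_t\hat\ell_t=\ell_t:=1-w_t,\qquad0\le\hat\ell_t(i)\le\frac{2\gamma_t^{-d}}{p_t(i)},\qquad\mathbf E_t\hat\ell_t(i)^2\le\frac{2\gamma_t^{-d}}{p_t(i)}.\tag{2}$$

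## 5 REGRET-BOUND ANALYSIS

Write $A(n)=(Kn^{d+1})^{1/(d+2)}$.

**Theorem 1.** *For every $T$, Algorithm 1 has $\bar R_T\lesssim A(T)$. In the corrupted regime it also satisfies*
$$R_T\lesssim(HT^d)^{1/(d+1)}+A\big(\min\{T,C/\Delta_{\min}\}\big).$$

**Theorem 2.** *There are $c,c_0>0$, depending only on $G$ and $m$, such that the following hold for all $K\ge d+2$, all $T$ and every independent algorithm.*

*(i) $\bar R_T\ge c\min\{T,A(T)\}$.*

*(ii) Prescribe arbitrary gaps in $(0,c_0]$ for $K-d\lfloor K/(d+2)\rfloor-1$ arms. There is a law $\nu$ on rankings, depending on neither $T$ nor the algorithm, with a unique best arm, these gaps, and all other gaps at least $c_0$, such that*
$$\bar R_T\le c\Delta_{\min}T\quad\Longrightarrow\quad R_T(\nu)\ge c\,(HT^d)^{1/(d+1)}.$$

*(iii) Let $0<\Delta\le c_0$ and $C\ge0$. If $\bar R_T\le c\Delta T$, then some environment with corruption level $C$ and $\Delta_{\min}=\Delta$ gives*
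$$R_T\ge c\Big[(KT^d/\Delta)^{1/(d+1)}+A\big(\min\{T,C/\Delta\}\big)\Big].$$

The next theorem covers all algorithms. Let $\Pi_t^\otimes$ be the product of the marginals of $\Pi_t$, and define the total correlation
$$I_T=\mathbf E_\nu\sum_{t\le T}\mathrm{KL}(\Pi_t\|\Pi_t^\otimes).$$
For $m=2$, this is the summed conditional mutual information between the duelists.

Call a law $\nu$ with unique best arm $i^*$ *contestable* if some law $\mu$ has these three properties:

- It has a unique best arm, different from $i^*$.
- For every tuple, the KL divergence of the feedback under $\nu$ from that under $\mu$ is finite.
- The two feedback laws coincide whenever at most $d$ entries of the tuple differ from $i^*$.

The instances of Theorem 2 are contestable. So is every Borda dueling instance with a unique winner and $\sum_{j\ne i^*}M(j,i^*)\ge1$ (Appendix A.6).

**Theorem 3.** *Let $\nu$ be contestable, and consider any anytime algorithm with $\bar R_T=o(T)$. There are $c',c''>0$, independent of $T$, such that*
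$$1+R_T(\nu)\ge c'\,T^{d/(d+1)}e^{-c''\sqrt{I_T}}\qquad\text{for all }T.$$
*If moreover $R_T(\nu)=O(\log T)$, then $I_T=\Theta(\log^2T)$.*

**Discussion.** A challenger can overtake the Borda winner by improving only against third arms. Detecting this requires duels between two suboptimal arms. If each draw explores with probability $u$, such duels occur at rate $u^2$ but cost regret at rate $u$. Exploring in bursts does not help, because the adversary can suspend the change during a burst. Seeing one informative duel in $T$ rounds therefore requires $u\approx T^{-1/2}$. For degree $d$, the same calculation involves $d+1$ suboptimal arms.

**Remark 1.** The lower bounds use environments that react to the history, as in the adversarial regime of Tsuchiya & Ito (2024). We do not claim them for oblivious sequences, the model of Anonymous, where earlier draws could serve as a common coin. Remark 2 gives a version that needs no adversary.

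### 5.1 Proof of Theorem 1

The lemmas are proved in Appendix A. Let $\Phi_t$ be the minimum value in step 1, and let $e_i$ be the $i$th basis vector. Put
$$X_t(i)=\hat L_{t-1}(i)-\Phi_t,\qquad\beta_t=r\alpha_th_t^{r-1}.$$
Direct substitution gives
$$\alpha_th_t^r=n_tg_t,\qquad\beta_th_t=rn_tg_t,\qquad\beta_t^2g_t^d=r^2n_t,\qquad\beta_tg_t^{d+1}=rh_t.\tag{3}$$

**Lemma 1.** *For all arms $i$ and $j$,*
$$X_t(i)\ge\frac{n_tg_t}2,\qquad\mathbf E_t\langle e_i-p_t,\hat\ell_t\rangle^2\le\frac{128X_t(i)^2}{r^2n_t},\qquad g_t^{d+1}\le\sum_{i\ne j}\frac1{X_t(i)}.$$

**Lemma 2.** *We have $X_{t+1}(i)=X_t(i)+\langle e_i-p_t,\hat\ell_t\rangle+\zeta_t$, where $\zeta_t\ge0$ and $\mathbf E\zeta_t\le\mathbf E[64g_t/r+g_{t+1}]$.*

**Lemma 3.** *In the corrupted regime, let*
$$W_t=6n_t^{d/(d+1)}+\sum_{s<t}\big(\langle p_s,\Delta\rangle+2C_s\big),\qquad Y_t(i)=X_t(i)+W_t.$$
*For each $k\ge1$ there is a constant $c_{d,k}$ such that $\mathbf E\,Y_t(i)^{-k}\le c_{d,k}(t\Delta_i)^{-k}$ for all $t$ and all $i\ne i^*$.*

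Let $\Gamma=\sum_{t\le T}\mathbf Eg_t$. Sum Lemma 2 over $t$, using $X_{T+1}(i)\ge0$, $X_1(i)=n_1g_1\lesssim K$ and $g_{T+1}\le1$. This gives the first bound below. The second follows because uniform exploration costs at most $\gamma_t\le g_t+t^{-1/(d+1)}$ per round.
$$\mathbf E\sum_t\langle e_i-p_t,w_t\rangle\lesssim K+\Gamma,\qquad R_T\lesssim K+\Gamma+T^{d/(d+1)}.\tag{4}$$

**Adversarial regime.** Since $g_t\le(K/t)^{1/(d+2)}$, we have $\Gamma\lesssim A(T)$. If $T\ge K$, then (4) gives $R_T\lesssim A(T)$. Otherwise $R_T\le T\le A(T)$.

**Small corruption.** Let $S=(HT^d)^{1/(d+1)}$. We may assume $T\ge H$, since otherwise $R_T\le T\le S$. As $H\ge K-1$, we have $K+n_T^{d/(d+1)}\lesssim S$, and so $R_T\lesssim S+\Gamma$.

Put $V=\mathbf E\sum_t\langle p_t,\Delta\rangle$. By (4) with $i=i^*$, we have $V\lesssim S+\Gamma+C$. Cauchy–Schwarz gives
$$h_t^2\le\Big(\sum_{i\ne i^*}\sqrt{p_t(i)}\Big)^2\le H\langle p_t,\Delta\rangle.$$
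Hölder's inequality then yields
$$\Gamma\le(HV)^{\frac1{d+2}}\Big(\sum_{t\le T}t^{-\frac1{d+1}}\Big)^{\frac{d+1}{d+2}}\lesssim(S^{d+1}V)^{\frac1{d+2}}.$$
By Young's inequality, $V\lesssim S+C$. If $C\le S$, then $\Gamma\lesssim S$ and we are done.

**Large corruption.** Suppose $C>S$. Then $\mathbf EW_t\lesssim C$ for all $t\le T$. Let $N_t$ count the arms $i\ne i^*$ with $Y_t(i)\le2W_t$. Every other suboptimal arm has $X_t(i)\ge Y_t(i)/2$, so Lemma 1 gives
$$g_t^{d+1}\le\sum_{i\ne i^*}\frac2{Y_t(i)}+\frac{2N_t}{n_tg_t}.$$
One of the two terms is at least $g_t^{d+1}/2$. Hence
$$g_t\le\Big(\sum_{i\ne i^*}\frac4{Y_t(i)}\Big)^{\frac1{d+1}}+\Big(\frac{4N_t}t\Big)^{\frac1{d+2}}.\tag{5}$$
By Lemma 3 and Jensen's inequality, the first term has mean $\lesssim(H/t)^{1/(d+1)}$. These means sum to $O(S)$.

For the second term, put $t_0=C/\Delta_{\min}\ge1$. Rounds $t\le t_0$ contribute $O(A(t_0))$, because $N_t\le K$. For $t>t_0$, let $\epsilon=1/(2d+4)$ and $z=t\Delta_{\min}(t_0/t)^\epsilon$. Markov's inequality and Lemma 3 with $k=2(d+2)^2$ give
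$$\Pr(W_t>z)\lesssim(t_0/t)^{1-\epsilon},\qquad\Pr(Y_t(i)\le2z)\lesssim(t_0/t)^{d+2}.$$
Therefore
$$\mathbf EN_t^{\frac1{d+2}}\le K^{\frac1{d+2}}\Pr(W_t>z)+\Big(\sum_{i\ne i^*}\Pr(Y_t(i)\le2z)\Big)^{\frac1{d+2}}\lesssim K^{\frac1{d+2}}(t_0/t)^{1-\epsilon}.$$
These rounds contribute at most a constant times $K^{1/(d+2)}t_0^{1-\epsilon}\sum_{t>t_0}t^{-1-\epsilon}\lesssim A(t_0)$. Thus $R_T\lesssim S+A(t_0)$. Together with the adversarial bound, this proves the theorem. ∎

### 5.2 Proof of Theorem 2

Fix disjoint blocks $B_1,\dots,B_d$ of $\lfloor K/(d+2)\rfloor$ arms each. Call the arms of $B=\bigcup_kB_k$ *bad* and the other $N\ge2K/(d+2)$ arms *good*. Let $\mathcal I_i$ be the set of tuples that contain $i$ and meet every block.

**Lemma 4.** *There is $c_0\in(0,1/2]$ with the following property. Choose a good arm $i^*$ and gaps $\Delta_i\in(0,c_0]$ for the other good arms. Then there are laws on rankings, $\nu$ and one $\mu_i$ for each such $i$, such that:*

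*(a) Under $\nu$, arm $i^*$ is best, the good arms have the chosen gaps, and the bad arms have gaps at least $c_0$.*

*(b) Under $\mu_i$, arm $i$ leads every other arm by at least $\Delta_i$.*

*(c) The feedback laws under $\nu$ and $\mu_i$ coincide outside $\mathcal I_i$, and their KL divergence is $\lesssim\Delta_i^2$ on $\mathcal I_i$.*

*(d) In sup norm, all these score vectors are within $O(\max_{j\notin B}\Delta_j)$ of one vector that depends on neither $i^*$ nor the gaps.*

A *switching rule* $s$ gives $s_t\in\{0,1\}$ as a function of the history before round $t$. Given two laws $\nu$ and $\mu$, its environment uses $\mu$ when $s_t=1$ and $\nu$ otherwise.

**Lemma 5.** *Suppose arm $i$ has gap $\Delta$ under $\nu$ and leads all other arms by at least $\Delta'>0$ under $\mu$. Suppose the feedback laws coincide outside a set $\mathcal I$ of tuples and have KL divergence at most $\kappa$ on $\mathcal I$. For any algorithm and any rule $s$, put*
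$$Z=\sum_{t\le T}s_t\big(1-\bar\pi_t(i)\big),\qquad J=\mathbf E_\nu\sum_{t\le T}s_t\Pi_t(\mathcal I).$$
*If a rule $s'$ agrees with $s$ along every history in an event $\mathcal E$, then the regret against $i$ under $s'$ is at least*
$$(\Delta+\Delta')\Big(\mathbf E_\nu[Z\mathbf 1_{\mathcal E}]-T\sqrt{\kappa J/2}\Big)-\Delta T.$$

**Proposition 1.** *There is $c_1>0$ such that the following holds for every $\nu$ of Lemma 4 and every $0<n\le T/16$. Suppose an independent algorithm has*
$$R_T(\nu)\le R:=c_1\min\big\{(Hn^d)^{1/(d+1)},\ \Delta_{\min}T\big\}.$$
*Then for some good $i\ne i^*$, an environment that uses $\nu$ in at most $n$ rounds, and $\mu_i$ in all others, forces regret at least $\Delta_iT/4$ against $i$.*

*Proof.* Let $T_i=\mathbf E_\nu\sum_t\bar\pi_t(i)$, so that $\sum_i\Delta_iT_i\le R$. The good arms contribute at least $(N-1)/c_0\ge K/((d+2)c_0)$ to $H$, and the bad arms contribute at most $K/c_0$. So the good arms contribute at least $H/(d+3)$. Averaging with weights $1/\Delta_i$ gives a good $i\ne i^*$ with
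$$\Delta_i^2T_i\le(d+3)R/H.$$
Also $T_i\le R/\Delta_{\min}\le T/16$ when $c_1\le1/16$.

Call round $t$ *heavy* if $\bar\pi_t(B)>u:=16R/(c_0n)$. Let $s_t=0$ exactly in the heavy rounds. Since $\mathbf E_\nu\sum_t\bar\pi_t(B)\le R/c_0$, the expected number of heavy rounds is at most $n/16$. The event $\mathcal E$ that at most $n$ rounds are heavy thus has probability at least $15/16$. It follows that
$$\mathbf E_\nu[Z\mathbf 1_{\mathcal E}]\ge\tfrac{15}{16}(T-n)-T_i\ge\tfrac{13}{16}T.$$

A tuple in $\mathcal I_i$ has $i$ in one entry and bad arms in $d$ other entries. By independence and a union bound,
$$\Pi_t(\mathcal I_i)\le m^{d+1}\,\bar\pi_t(i)\,\bar\pi_t(B)^d.$$
Hence $\kappa J\lesssim\Delta_i^2T_iu^d\lesssim R^{d+1}/(Hn^d)\le c_1^{d+1}$. Choose $c_1$ so that $\kappa J\le1/32$.

Let $s'_t=0$ only in the first $\lfloor n\rfloor$ heavy rounds. This rule agrees with $s$ on $\mathcal E$. Lemma 5 with $\Delta=\Delta'=\Delta_i$ gives regret at least $2\Delta_i\cdot\frac{11}{16}T-\Delta_iT\ge\Delta_iT/4$. ∎

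**Part (i).** Give every suboptimal good arm the gap $\delta=c_0\min\{1,(K/T)^{1/(d+2)}\}$. Then $H\gtrsim K/\delta$ and $K\ge T\delta^{d+2}$, so $(HT^d)^{1/(d+1)}\gtrsim\delta T$. Apply Proposition 1 with $n=T/16$. Either $\nu$ or a switching environment forces regret $\gtrsim\delta T=c_0\min\{T,A(T)\}$ against a good arm.

**Part (ii).** Take $n=T/16$ and $c\le c_1$. The assumption on $\bar R_T$ rules out the conclusion of Proposition 1, so $R_T(\nu)>R$. Since $R_T(\nu)\le\bar R_T\le c_1\Delta_{\min}T$, the minimum defining $R$ must be its first term. This gives the claim after decreasing $c$.

**Part (iii).** Part (ii) with equal gaps $\Delta$ gives the first term. For the second, let $n'=\min\{T,c_2C/\Delta\}$ with $c_2$ a small constant. If $n'\Delta^{d+2}\le K$, then $A(n')\le(Kn'^d/\Delta)^{1/(d+1)}$, so the first term dominates.

Otherwise let $n=\lfloor n'\rfloor\ge K$. For the first $n$ rounds, use the environment of part (i) for horizon $n$. Its parameter satisfies $\delta\le\Delta$, and it forces regret $\gtrsim A(n)$ against some good arm $j$. Afterwards use the instance of Lemma 4 with best arm $j$ and all other good gaps equal to $\Delta$. These later rounds add nonnegative regret against $j$. By Lemma 4(d), the corruption relative to this last instance is $O(n\Delta)$, which is at most $C$ for small $c_2$. The larger of the two lower bounds is at least half their sum. ∎

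**Remark 2.** Proposition 1 has two further consequences.

- An independent Borda algorithm with $O(\log^2T)$ stochastic regret can be driven to linear regret by corrupting $O(\log^4T)$ rounds.
- Suppose every sampling law that the algorithm uses is kept for more than $n$ consecutive rounds, as in batched data collection. On $\mathcal E$ no round is then heavy, so we may take $s'\equiv1$. The conclusion then holds in the uncorrupted environment $\mu_i$.

### 5.3 Proof of Theorem 3

Take $\mu$ from the definition of contestability, and let $i$ be its best arm. Let $\mathcal I$ be the set of tuples with at least $d+1$ entries different from $i^*$, and let $\Delta,\Delta',\kappa>0$ be as in Lemma 5. Choose $\delta\le\Delta'/(5(\Delta+\Delta'))$ with $1/\delta$ an integer. Choose $n_0$ such that $\bar R_n<\Delta'n/5$ for all $n\ge n_0$. Define
$$u_t=1-\bar\pi_t(i^*),\qquad U=1+\mathbf E_\nu\sum_{t\le T}u_t\le1+\frac{R_T(\nu)}{\Delta_{\min}},\qquad n_*=\Big\lceil\max\big\{n_0,(mU/\delta)^{\frac{d+1}d}\big\}\Big\rceil.$$

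Fix an integer $n\in[n_*,T]$. Let $s_t=1$ exactly when $\delta n<t\le n$ and $u_t\le U/(\delta n)$. In expectation, at most $\delta n$ rounds violate the last condition. Since $\bar\pi_t(i)\le u_t$ and $U\le\delta n$, we get $\mathbf E_\nu Z\ge(1-3\delta)n$.

If $\sqrt{\kappa J/2}\le\delta$, Lemma 5 at horizon $n$, with $s'=s$, would give $\bar R_n\ge\Delta'n/5$. Therefore $J\ge J_0:=2\delta^2/\kappa$.

The product of the marginals satisfies $\Pi_t^\otimes(\mathcal I)\le(mu_t)^{d+1}$, so
$$\mathbf E_\nu\sum_ts_t\Pi_t^\otimes(\mathcal I)\le n\Big(\frac{mU}{\delta n}\Big)^{d+1}\le\frac{n_*}n.$$
For $\lambda\ge0$, the Donsker–Varadhan inequality applied to $\lambda\mathbf 1_{\mathcal I}$ gives
$$\mathrm{KL}(\Pi_t\|\Pi_t^\otimes)\ge\lambda\Pi_t(\mathcal I)-e^\lambda\Pi_t^\otimes(\mathcal I).$$
Taking $\lambda=\log(n/n_*)$ shows that the window $(\delta n,n]$ contributes at least $J_0\log(n/n_*)-1$ to $I_T$.

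Now use the disjoint windows with $n=n_*\delta^{-k}$, for $1\le k\le k_*:=\lfloor\log(T/n_*)/\log(1/\delta)\rfloor$. They give $I_T\ge\sum_{k=1}^{k_*}(J_0k-1)$. Hence $k_*=O(1+\sqrt{I_T})$, and so
$$T\le n_*\,e^{O(1+\sqrt{I_T})}.$$
This is also true when $k_*\le0$. Since $n_*=O(U^{(d+1)/d})$, the first claim follows.

If $R_T(\nu)=O(\log T)$, the first claim gives $I_T=\Omega(\log^2T)$. Conversely, $\mathrm{KL}(\Pi_t\|\Pi_t^\otimes)$ is at most the sum of the marginal entropies. A marginal with mass $u$ outside $i^*$ has entropy at most $u\log(eK/u)$. By concavity, $I_T\le mU\log(eKT/U)=O(\log^2T)$. ∎

## 6 CONCLUSION AND FUTURE SCOPES

Against adaptive adversaries, independent sampling raises the stochastic regret of robust Borda learning from $\log T$ to $\sqrt T$. For scoring rules of higher degree it also raises the minimax exponent. A power of the Tsallis entropy attains the optimal rates in all three regimes at once. Two questions remain open: the sharp dependence on a growing number $m$ of draws, and whether Theorem 3 is tight when $I_T$ lies between a constant and $\log^2T$.

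## REFERENCES

S Akash, P. Gajane, and J. Singh. Best-of-both-worlds multi-dueling bandits: Unified algorithms for stochastic and adversarial preferences under Condorcet and Borda objectives. arXiv:2603.18972, 2026.

Anonymous. Best-of-three-worlds analysis for dueling bandits with Borda winner. Under review.

P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. *COLT*, 2016.

M. Bentert and P. Skowron. Comparing election methods where each voter ranks only few candidates. *AAAI*, 2020.

S. Bubeck and A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. *COLT*, 2012.

S. Bubeck, Y. Li, Y. Peres, and M. Sellke. Non-stochastic multi-player multi-armed bandits: Optimal rate with collision information, sublinear without. *COLT*, 2020.

C. Dann, C.-Y. Wei, and J. Zimmert. A blackbox approach to best of both worlds in bandits and beyond. *COLT*, 2023.

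D. Halpern, S. Hossain, and J. Tucker-Foltz. Computing voting rules with elicited incomplete votes. arXiv:2402.11104, 2024.

S. Ito, T. Tsuchiya, and J. Honda. Nearly optimal best-of-both-worlds algorithms for online learning with feedback graphs. *NeurIPS*, 2022.

R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*, 2023.

A. Saha and P. Gaillard. Versatile dueling bandits: Best-of-both world analyses for learning from relative preferences. *ICML*, 2022.

A. Saha, T. Koren, and Y. Mansour. Adversarial dueling bandits. *ICML*, 2021.

T. Tsuchiya and S. Ito. A simple and adaptive learning rate for FTRL in online learning with minimax regret of $\Theta(T^{2/3})$ and its application to best-of-both-worlds. *NeurIPS*, 2024.

Y. Yue, J. Broder, R. Kleinberg, and T. Joachims. The K-armed dueling bandits problem. *JCSS*, 2012.

J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

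## A SUPPLEMENTARY PROOFS

We drop the index $t$ when it is fixed, and write $p_i$ for $p_t(i)$.

### A.1 Lemma 1

By first-order optimality, $\hat L_{t-1}(i)-\beta/(2\sqrt{p_i})$ does not depend on $i$. Using $\alpha h^r=\beta h/r$, we obtain
$$X(i)=\hat L_{t-1}(i)-\langle\hat L_{t-1},p\rangle+\alpha h^r=\frac\beta2\Big(p_i^{-1/2}-1+(d+1)h\Big).\tag{6}$$
By (3), $X(i)\ge\frac{d+1}{d+2}ng$, which proves the first claim.

For the second, let $s=\sqrt{p_i}$ and $u=\sqrt{1-p_i}$, so that $h\ge s+u-1$. Treating $s\ge1/2$ and $s<1/2$ separately gives
$$s\big(s^{-1}-1+h\big)\ge(1-s)^2+su\ge u/4.$$
Thus $X(i)\ge\beta u/(8s)$. Only one coordinate of $\hat\ell$ is nonzero and $\gamma\ge g$, so (2) and (3) give
$$\mathbf E_t\langle e_i-p,\hat\ell\rangle^2\le2g^{-d}\sum_j\frac{(\mathbf 1\{j=i\}-p_j)^2}{p_j}=2g^{-d}\,\frac{1-p_i}{p_i}\le\frac{128X(i)^2}{r^2n}.$$

For the third, let $v=\sum_{i\ne j}\sqrt{p_i}\ge h$. By (6) and Cauchy–Schwarz,
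$$\sum_{i\ne j}\frac1{X(i)}\ge\frac2\beta\sum_{i\ne j}\frac{p_i}{\sqrt{p_i}+(d+1)hp_i}\ge\frac2\beta\cdot\frac{v^2}{v+(d+1)h}\ge\frac{rh}\beta=g^{d+1}.\qquad∎$$

### A.2 Lemma 2

The identity holds with $\zeta_t=\Phi_t+\langle p_t,\hat\ell_t\rangle-\Phi_{t+1}$. Evaluating the objective of round $t+1$ at $p_t$, and using $\phi_{t+1}\le\phi_t$, shows that $\zeta_t\ge0$.

Let $D$ be the Bregman divergence of $\phi_t$. Optimality of $p_t$ gives
$$\zeta_t=\big[\langle p_t-p_{t+1},\hat\ell_t\rangle-D(p_{t+1},p_t)\big]+(\alpha_{t+1}-\alpha_t)h_{t+1}^r.$$
Since $\alpha_t/n_t$ decreases, $\alpha_{t+1}-\alpha_t\le\alpha_{t+1}/n_{t+1}$. So the last term is at most $g_{t+1}$.

It remains to bound the bracket. Concavity of $x\mapsto x^r$ gives
$$D(q,p)\ge\beta\sum_i\frac{(\sqrt{q_i}-\sqrt{p_i})^2}{2\sqrt{p_i}}.$$
Let $\mathcal S=\{i:p_i\le1/2\}$. Since $h=\sum_i(\sqrt{p_i}-p_i)$, we have $\sum_{i\in\mathcal S}\sqrt{p_i}\le4h$.

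At most one arm $j$ lies outside $\mathcal S$. If there is one, put $z=\hat\ell-\hat\ell(j)\mathbf 1$, and otherwise put $z=\hat\ell$. Replacing $\hat\ell$ by $z$ leaves the bracket unchanged, and $z$ vanishes outside $\mathcal S$. For $i\in\mathcal S$, (2) gives $\mathbf E_tz_i^2\le4g^{-d}/p_i$ and $z_i\ge-4g^{-d}$. Hence
$$z_i\sqrt{p_i}\ge-16hg^{-d}=-16\beta g/r\ge-\beta/4.$$
Writing $v=\sqrt{q_i}-\sqrt{p_i}$, we get
$$z_i(p_i-q_i)-\frac{\beta v^2}{2\sqrt{p_i}}\le-2z_i\sqrt{p_i}\,v-\frac{\beta v^2}{4\sqrt{p_i}}\le\frac{4z_i^2p_i^{3/2}}\beta.$$
Summing over $\mathcal S$, the bracket has conditional mean at most $64hg^{-d}/\beta=64g/r$. ∎

### A.3 Lemma 3

Write $Y_t=Y_t(i)$ and $\tau_t=n_t^{d/(d+1)}\ge\gamma_t^{-d}$. We have $\langle e_i-p_t,\ell_t\rangle\ge\Delta_i-\langle p_t,\Delta\rangle-2C_t$. Lemma 2 therefore gives
$$Y_{t+1}\ge Y_t+\xi_t,\qquad\xi_t=\Delta_i+\langle e_i-p_t,\hat\ell_t-\ell_t\rangle.$$
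The increment $\xi_t$ has three properties:

- $\mathbf E_t\xi_t=\Delta_i$.
- By (2), $\xi_t\ge-2\tau_t-1\ge-Y_t/2$.
- By Lemma 1 and $Y_t^2\ge\tau_t^2\ge t$, we have $\mathbf E_t\xi_t^2\lesssim Y_t^2/t$.

A second-order Taylor expansion of $y^{-k}$ on $[Y_t/2,\infty)$ now gives a constant $\Lambda=\Lambda(d,k)$ with
$$\mathbf E_tY_{t+1}^{-k}\le(1+\Lambda/t)Y_t^{-k}-\Delta_iY_t^{-k-1}.$$
Let $v_t=t\Delta_i(\mathbf EY_t^{-k})^{1/k}$. By Jensen's inequality,
$$v_{t+1}^k\le v_t^k\Big(1+\frac1t\Big)^k\Big(1+\frac{\Lambda-v_t}t\Big)\le v_t^k\,e^{(k+\Lambda-v_t)/t}.$$
If $v_t\ge k+\Lambda$, then $v_{t+1}\le v_t$. Otherwise $v_{t+1}\le(k+\Lambda)e^{k+\Lambda}$. Since $v_1\le1$, this constant bounds the whole sequence. ∎

### A.4 Lemma 4

Let $\omega=\min\{G(u+\frac1{d+2})-G(u):0\le u\le\frac{d+1}{d+2}\}>0$ and $\epsilon=\omega/32$, and require $c_0\le\epsilon$. The law $\nu$ draws a ranking of type I with probability $1-\epsilon$ and of type II otherwise.

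**Type I sets the gaps.** The good arms fill the top $N$ positions, and the bad arms follow in a fixed order. Let $v_k=G((K-k+\frac12)/K)$ be the score of position $k$, and put
$$\bar v=\frac1N\sum_{k\le N}v_k,\qquad\rho=\frac1N\sum_{k\le N/2}(v_k-v_{N+1-k}).$$
At least $N/8$ indices $k\le N/2$ have $N+1-2k\ge N/2\ge K/(d+2)$. Thus $\rho\ge4\epsilon$. Also $v_N\le\bar v-\rho$.

Place the good arms uniformly at random. Then reorder each pair of positions $\{k,N+1-k\}$ with $k\le N/2$: if it holds arms $i$ and $j$, put $i$ higher with probability $\frac12+\lambda(\Delta_j-\Delta_i)$, where
$$\lambda=\frac{N-1}{2\rho N(1-\epsilon)}\le\frac1{4\epsilon}.$$
Let $\bar\Delta$ be the mean gap of the good arms, with $\Delta_{i^*}=0$. The expected type I score of a good arm $i$ is
$$\bar v+\frac{2\rho\lambda}{N-1}\sum_{j\notin B}(\Delta_j-\Delta_i)=\bar v+\frac{\bar\Delta-\Delta_i}{1-\epsilon}.$$

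**Type II hides a parity.** Draw independent uniform signs, $\eta_j$ for each good arm and $\sigma_k$ for each block. A good arm $j$ has level $2$ if $\eta_j=1$ and level $4$ otherwise. The arms of $B_k$ have level $1$ if $\sigma_k=1$ and level $3$ otherwise. Rank by decreasing level, and break ties by an independent uniform order.

The good arms are exchangeable in type II, so their gaps under $\nu$ are exactly $\Delta_i$. Each bad arm has gap at least $(1-\epsilon)\rho-\epsilon\ge2\epsilon$. This proves (a).

**The alternatives.** Define $\mu_i$ by reweighting the signs in type II by $1+\theta\chi$, where $\chi=\eta_i\sigma_1\cdots\sigma_d$ and $|\theta|\le1/2$. The ranking of a tuple depends only on the tie-break and on the signs of its own arms and blocks. Outside $\mathcal I_i$, some factor of $\chi$ is absent and averages to zero, so the feedback law is unchanged. For every tuple, data processing bounds the KL divergence by $-\frac\epsilon2\log(1-\theta^2)\le\theta^2$.

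By (1), the score of arm $j$ changes by $\epsilon\theta\,\mathbf E[\chi F(Q(j,y_1),\dots,Q(j,y_d))]$, with $Q$ of type II. A monomial of degree $k$ in $F$ involves at most $k+1$ signs. So only the top monomial contributes, and only when $(j,y_1,\dots,y_d)$ contains $i$ and meets every block. This is impossible for a good arm $j\ne i$.

For $j=i$, the opponents must lie one in each block. Arm $i$ beats them all exactly when $\eta_i=-1$ or $\eta_i=\sigma_1=\dots=\sigma_d=1$. The mean of $\chi$ times the indicator of this event is $2^{-d-1}$. So the score of $i$ changes by
$$\theta\,\epsilon\,a_d\,d!\,(|B_1|/K)^d\,2^{-d-1}.$$
Choose $\theta$ to make this equal to $2\Delta_i$. Since $|B_1|/K\ge1/(2d+4)$, we have $|\theta|\lesssim\Delta_i$, and $|\theta|\le1/2$ for small $c_0$. This proves (c). Bad scores move by at most $\epsilon|\theta|$, so they stay below $w_\nu(i^*)$, which proves (b). For (d), compare with the same construction with all good gaps equal to zero. ∎

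### A.5 Lemma 5

Under $s'$, the conditional regret against $i$ in round $t$ is at least $\Delta'(1-\bar\pi_t(i))$ if $s'_t=1$, and at least $-\Delta$ otherwise. In both cases it is at least
$$(\Delta+\Delta')\,s'_t\big(1-\bar\pi_t(i)\big)-\Delta.$$
The rules $s$ and $s'$ give the same probability to every history in $\mathcal E$. So the regret is at least $(\Delta+\Delta')\mathbf E_s[Z\mathbf 1_{\mathcal E}]-\Delta T$, where $\mathbf E_s$ is expectation under $s$.

By the chain rule, the laws of the history satisfy $\mathrm{KL}(P_\nu\|P_s)\le\kappa J$. Since $0\le Z\mathbf 1_{\mathcal E}\le T$, Pinsker's inequality completes the proof. ∎

### A.6 Contestable Borda Instances

Suppose $\sum_{j\ne i^*}M(j,i^*)\ge1$, and pick $i\ne i^*$ with $M(i,i^*)>0$. For $j\notin\{i,i^*\}$, replace $M(j,i)$ by $\eta M(j,i)$, where $0<\eta<1$, and adjust $M(i,j)$ accordingly.

Duels involving $i^*$ are unchanged, all divergences are at most $\log(1/\eta)$, and only the score of $i$ can increase. As $\eta\to0$, the lead of $i$ over $i^*$ tends to
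$$\frac1K\Big(M(i,i^*)+\sum_{j\ne i^*}M(j,i^*)-1\Big)>0.$$
So $i$ is the unique winner for small $\eta$. ∎

## B CONNECTIONS TO EARLIER FRAMEWORKS

### B.1 Correlated Draws and Feedback Graphs

For every fixed weakly observable feedback graph, Tsuchiya & Ito (2024) give an anytime algorithm with regret $O(T^{2/3})$ against adaptive adversaries. With a unique best action, its regret is $O(\log T)$ in the stochastic regime, and corruption adds $\tilde O(C^{2/3})$.

To apply this, create two nodes for each arm $i$. The first plays $(i,\dots,i)$, observes nothing, and is assigned the loss $1-F(Q_t(i,y_1),\dots,Q_t(i,y_d))$ for fresh uniform arms $y_k$. The second plays $i$ with those opponents, is assigned loss $1$, and observes the losses of both nodes. This graph is weakly observable, and by (1) its regret bounds ours. This gives the first row of Table 1 for every $d$, and shows that the algorithms in the last claim of Theorem 3 exist.

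### B.2 The Algorithm of Anonymous

We use the notation of that paper. Its equation (4) sets an exploration rate $\delta_t\ge(K/\alpha_t)^{1/3}$. Since $v_s\le1$, the same equation gives
$$\alpha_{t+1}-\alpha_t\le\frac{m_2v_t}{\delta'_t\sqrt{m_1}}\le\frac{4m_2\,(m_1+t^{1/3})}{m_1^{3/2}}.$$
For fixed $K$ and the stated polylogarithmic choices of $m_1$ and $m_2$, it follows that $\alpha_t=\tilde O(T^{4/3})$ for $t\le T$. Hence $\sum_{t\le T}\delta_t=\tilde\Omega(T^{5/9})$. Uniform exploration alone thus costs $\tilde\Omega(T^{5/9})$ on every fixed stochastic instance with a suboptimal arm. The gap is in the proof of its Proposition 1, which bounds $\sum_t\alpha_t^{-1}$ where $\sum_t\alpha_t^{-1/3}$ is needed.
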